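\documentclass[journal]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\s}{\boldsymbol{s}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\RDF}{R_{\mathrm{DF}}}

\begin{document}

\title{A Short Proof of the Decode-Forward Rate for the Half-Duplex Multiple-Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the decode-forward (DF) lower bound of Ong, Motani, and Johnson for the discrete memoryless half-duplex multiple-relay channel (HD-MRC), with transmit/listen states fixed in advance. The proof covers any number of relays, any schedule, and any joint input distribution that respects the half-duplex constraint. We express the inputs through independent seeds and send each codeword along a diagonal of the seed array. Every receiver then faces one memoryless point-to-point channel, whose mutual information is its reception rate by the chain rule. Conditionally generated codebooks and joint typicality are not needed. We deduce the DF rate of the phase-fading HD-MRC under per-symbol power constraints. For that channel, with positive gains and powers, we also prove the correctness of the same authors' two scheduling algorithms by a single exchange argument.
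\end{abstract}

\begin{IEEEkeywords}
Decode-forward (DF), functional representation, half duplex, multiple-relay channel (MRC), scheduling.
\end{IEEEkeywords}

\section{Introduction}

This paper revisits the half-duplex multiple-relay channel (HD-MRC) with $D$ nodes. One source sends a message to one destination, assisted by $D-2$ relays, none of which can receive while it transmits. The list of the relays' modes in a channel use is the \emph{state}, and the proportions of time given to the states form the \emph{schedule}.

The main coding theorem of Ong, Motani, and Johnson~\cite[Theorem~3]{omj} gives the rate of decode-forward (DF) on this channel. It assigns to each receiver a \emph{reception rate}, a conditional mutual information averaged over the schedule, and states that every rate below the smallest reception rate is achievable. The difficulty is that the inputs may be correlated although the nodes know different things. The usual solution is a tree of superposition codebooks with one level per transmitter, decoded by intersecting the results of several typicality tests.

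We remove the correlation before constructing the code. Sampling the inputs from the last relay back to the source makes each of them a function of independent \emph{seeds}: the node's own seed and those of the later nodes. We then code over the seeds. When a node decodes a message, the seeds of older messages are part of its channel output, and the seeds of newer messages are part of the channel noise. What remains is point-to-point coding.

The contributions of this paper are the following proofs of known results:
\begin{enumerate}
\item We prove the DF bound for the discrete memoryless HD-MRC~\cite[Theorem~3]{omj} in full (Theorem~\ref{thm:df}). The only coding result used is Shannon's point-to-point random coding lemma, whose proof we include.
\item We deduce the bound for the phase-fading HD-MRC~\cite[Theorem~4]{omj}, verifying the power constraint in every channel use (Theorem~\ref{thm:fading}).
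\item For the phase-fading HD-MRC with positive gains and powers, we prove that some optimal schedule has an initial segment of the receivers as its bottleneck, and that \cite[Algorithms~2 and~3]{omj} are correct, the latter under its degradedness assumption (Theorem~\ref{thm:schedule}).
\end{enumerate}
The cut-set upper bounds in~\cite{omj} are neither used nor treated here.

\subsection{Related Work}

DF was introduced for one full-duplex relay by Cover and El Gamal~\cite{covergamal}. Xie and Kumar~\cite{xiekumar05} obtained the multiple-relay rate by superposition coding and sliding-window decoding. The same rate can be reached by backward decoding over nested blocks~\cite{kgg} or by parity forwarding~\cite{razaghiyu}. The simplest earlier proof known to us is the sliding-window proof as presented by El Gamal and Kim~\cite[Ch.~18]{elgamalkim}; Remark~\ref{rem:compare} compares it with ours.

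For half-duplex relays, the proof in~\cite{omj} adapts that of Xie and Kumar, letting each codeword pass through all states as H{\o}st-Madsen~\cite{hostmadsen} did for one relay. Rost and Fettweis~\cite[Corollary~2]{rostfettweis} obtained the rate independently. Their derivation is a substitution into a more general full-duplex coding theorem, which carries the work. We keep the block timing of~\cite{xiekumar05} and the use of states in~\cite{hostmadsen,omj}.

Our tools are also known. Sending a codeword diagonally across layers is Foschini's D-BLAST~\cite{foschini}, which Kramer~\cite{kramer05} applied to relaying. For Gaussian networks, it is standard to build the DF inputs from independent components~\cite{xiekumar04}, and Khina et al.~\cite{khina} reduced DF with one Gaussian relay to ordinary scalar codes. The closest construction to ours is the sliding-window superposition coding of Wang et al.~\cite{swsc} for two-user interference channels. It combines independent layers by a symbol-by-symbol map and sends point-to-point codewords diagonally across them. Our seeds come from the functional representation lemma~\cite[App.~B]{elgamalkim}, the threshold decoder is Shannon's~\cite{shannon57}, and error propagation is handled by the usual genie argument (see, e.g., \cite{rimoldiurbanke}).

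What we add is the observation that a triangular choice of layers realizes every joint input distribution while asking each relay only for layers that it already knows. With this choice the tools above prove the whole theorem.

\section{Channel Models}

\subsection{Discrete Memoryless HD-MRC}

Node $1$ is the source, nodes $2,\dotsc,D-1$ are the relays, and node $D$ is the destination. Put $K=D-1$. We write $X_i^j=(X_i,\dotsc,X_j)$, which is empty if $i>j$. Logarithms are to base $2$.

A state $\s\in\{L,T\}^{D-2}$ specifies whether each relay listens ($L$) or transmits ($T$). In all states, the source transmits and the destination listens. Node $j\le K$ has an input $X_j$, and node $k\ge2$ has an output $Y_k$, all on finite alphabets. The channel is memoryless, with transition law $p(y_2^D|x_1^K,\s)$. A listening relay $j$ must input a fixed symbol $\tilde{x}_j$, and a transmitting relay $k$ receives a fixed symbol $\tilde{y}_k$. We need no relation between the laws in different states. In particular, they may all be derived from one full-duplex channel, as in~\cite{omj}.

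A schedule is a probability mass function $p(\s)$. An input distribution $p(x_1^K|\s)$ is \emph{admissible} if $X_j=\tilde{x}_j$ with probability one whenever relay $j$ listens in $\s$. Entropy and mutual information in state $\s$ are denoted by $H_{\s}$ and $I_{\s}$.

\subsection{Block Codes and Achievable Rates}

A code fixes the state of every channel use in advance, and all nodes know these states. The source's inputs are functions of a uniformly distributed message. Each relay's input is a function of its earlier outputs, subject to the half-duplex constraint. The destination estimates the message from all its outputs. The rate of a code is the logarithm of the number of messages divided by the number of channel uses. We call $R$ achievable if there are codes of rate at least $R$ with arbitrarily small average error probability. The supremum of such $R$ is the capacity $C$.

\subsection{Phase-Fading HD-MRC}

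Here the alphabets are $\mathbb{C}$, and $\tilde{x}_j=\tilde{y}_k=0$. A listening node $k$ receives
\begin{equation}
Y_k=\sum_{j\text{ transmitting}}\sqrt{\lambda_{j,k}}\,e^{\mathrm{i}\theta_{j,k}}X_j+Z_k,
\end{equation}
where $Z_k\sim\mathcal{CN}(0,\sigma_k^2)$ and $\theta_{j,k}$ is uniform on $[0,2\pi)$. All noises and phases are independent, within and across channel uses. The gains $\lambda_{j,k}$ are known to all nodes. The phases $\theta_{j,k}$ are observed only by node $k$, and we count them as part of its output. In every channel use the code must satisfy
\begin{equation}\label{eq:power}
E|X_j|^2\le P_j,
\end{equation}
where the expectation is over the message, the noises, and the phases. All $\lambda_{j,k}$, $P_j$, and $\sigma_k^2$ are positive.

\section{Lower Bound to the Capacity}

\subsection{Achievable DF Rates for the Discrete Memoryless HD-MRC}

Given a schedule and an admissible input distribution, the reception rate of node $k\in\{2,\dotsc,D\}$ is
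\begin{equation}\label{eq:reception}
r_k=\sum_{\s}p(\s)\,I_{\s}(X_1^{k-1};Y_k|X_k^K).
\end{equation}
The states in which node $k$ transmits contribute zero, and the inputs of listening relays are constants. Deleting these states and inputs gives the form of $r_k$ used in~\cite{omj}.

\begin{thm}[{\cite[Theorem~3]{omj}}]\label{thm:df}
In the discrete memoryless HD-MRC, for any schedule and any admissible input distribution, every rate below $\min_k r_k$ is achievable. Hence
\begin{equation}
C\ge\RDF\triangleq\max_{p(\s)}\ \max_{\text{admissible }p(x_1^K|\s)}\ \min_{2\le k\le D}r_k.
\end{equation}
\end{thm}

\emph{Sketch of Proof of Theorem~\ref{thm:df}:} The complete proof is in Appendix~\ref{app:df}. Write $X_j$ as a function of the state and of independent seeds $U_j,\dotsc,U_K$. The codeword of the $m$th message $W_m$ is an array with $K$ rows, and row $j$ supplies the seed $U_j$ in block $m+j-1$; see Table~\ref{tab:diagonal}. Node $k$ decodes $W_m$ from the first $k-1$ rows. In the block that carries row $j$, it already knows $U_{j+1}^K$, so it sees that row through the channel $U_j\to(Y_k,U_{j+1}^K)$. These $k-1$ channels occupy different blocks and form one parallel channel. By the chain rule, its mutual information, averaged over the schedule, is $r_k$.

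\begin{table}[t]
\caption{The message that supplies each seed, for $D=4$. When $W_m$ is decoded, the entries below the diagonal are known and those above it are noise.}
\label{tab:diagonal}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|ccc}
 & block $m$ & block $m+1$ & block $m+2$\\ \hline
$U_1$ & $\boxed{W_m}$ & $W_{m+1}$ & $W_{m+2}$\\
$U_2$ & $W_{m-1}$ & $\boxed{W_m}$ & $W_{m+1}$\\
$U_3$ & $W_{m-2}$ & $W_{m-1}$ & $\boxed{W_m}$
\end{tabular}
\end{table}

\begin{remark}\label{rem:compare}
For block length $n$ and rate $R$, the sliding-window proofs~\cite{xiekumar05,elgamalkim,omj} generate a $K$-level tree of conditional codebooks, with $2^{nKR}$ source codewords. Node $k$ runs $k-1$ typicality tests. The analysis bounds each test by a conditional joint typicality estimate and then combines the bounds across the window. In the present proof, a codebook is a list of $\lceil2^{nR}\rceil$ arrays with independent entries, and each message is decoded by one point-to-point test. The only information calculation specific to the network is the identity~\eqref{eq:chain}.
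\end{remark}

\begin{remark}
The proof allows any arrangement of the states within a block, provided that their frequencies tend to $p(\s)$. Thus the order of the states is irrelevant, as noted in~\cite{omj}, and $np(\s)$ need not be an integer. Other decoding orders are obtained by renumbering the relays.
\end{remark}

\subsection{Achievable DF Rates for the Phase-Fading HD-MRC}

Set $a_k(\s)=0$ if node $k$ transmits in $\s$, and otherwise set
\begin{equation}\label{eq:a}
a_k(\s)=\log\Bigg(1+\sum_{\substack{j<k\\ j\text{ transmits in }\s}}\frac{\lambda_{j,k}P_j}{\sigma_k^2}\Bigg).
\end{equation}
The reception rate under a schedule $p$ is now
\begin{equation}
r_k(p)=\sum_{\s}p(\s)\,a_k(\s).
\end{equation}

\begin{thm}[{\cite[Theorem~4]{omj}}]\label{thm:fading}
In the phase-fading HD-MRC with the power constraint~\eqref{eq:power}, every rate below
\begin{equation}\label{eq:maximin}
\RDF\triangleq\max_{p}\min_{2\le k\le D}r_k(p)
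\end{equation}
is achievable.
\end{thm}

The code is that of Theorem~\ref{thm:df} with Gaussian seeds. Appendix~\ref{app:fading} gives the details.

\section{Solving Optimal Schedules for the HD-MRC}

This section concerns the phase-fading channel. A schedule $p$ is \emph{optimal} if it attains~\eqref{eq:maximin}. Its \emph{bottleneck} is then the set of nodes $k$ with $r_k(p)=\RDF$. The following is~\cite[Algorithm~2]{omj}, indexed by nodes.

\noindent\hrulefill
\begin{algorithm}\label{alg}
For $b=2,3,\dotsc,D$, consider the schedules $q$ that maximize $r_2(q)$ subject to
\begin{equation}\label{eq:equal}
r_2(q)=r_3(q)=\dotsb=r_b(q).
\end{equation}
If one of them has $r_k(q)>r_2(q)$ for all $k>b$, output it and stop.
\end{algorithm}
\noindent\hrulefill

\begin{defn}[\cite{omj}]
The channel is \emph{received signal-to-noise ratio (rSNR) degraded} if $\lambda_{i,j}/\sigma_j^2>\lambda_{i,k}/\sigma_k^2$ whenever $i<j<k$.
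\end{defn}

For such channels, \cite[Algorithm~3]{omj} performs only the step $b=D$.

\begin{thm}[\cite{omj}]\label{thm:schedule}
In the phase-fading HD-MRC with positive gains and powers, the following hold.
\begin{enumerate}
\item[(a)] Some optimal schedule has a bottleneck of the form $\{2,\dotsc,b\}$.
\item[(b)] Algorithm~\ref{alg} produces an output, and every possible output is optimal.
\item[(c)] If the channel is rSNR-degraded, every optimal schedule has the bottleneck $\{2,\dotsc,D\}$. Hence the step $b=D$ alone finds an optimal schedule.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:schedule}.

\begin{remark}
The proof uses the two changes of mode found in~\cite[App.~C]{omj}: the last bottleneck node is made to listen, and earlier relays outside the bottleneck are made to transmit. We apply them all at once, to an optimal schedule whose bottleneck is smallest. This avoids the general maximin algorithm of~\cite{omj}, the analysis of local maxima, and the case distinction on the size of the bottleneck.
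\end{remark}

\section{Reflections}

Two orderings coincide in DF. When the inputs are sampled backwards, node $j$ needs only the seeds $U_j,\dotsc,U_K$. When the codewords are sent diagonally, these are exactly the seeds of the messages that node $j$ has decoded. Cooperation among the transmitters is therefore carried entirely by single-letter maps, and so is the half-duplex constraint. The codebooks depend on neither, which is why a point-to-point analysis suffices.

\appendices

\section{Proof of Theorem~\ref{thm:df}}\label{app:df}

Fix a schedule, an admissible input distribution, and $0<R<\min_k r_k$. For each $n$, put $N=\lceil2^{nR}\rceil$ and choose states $\s_1,\dotsc,\s_n$, with frequencies tending to $p(\s)$ as $n\to\infty$. Every block of $n$ channel uses will follow this pattern. We first recall point-to-point coding.

\begin{lem}[Shannon~\cite{shannon57}]\label{lem:shannon}
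For each state $\s$, fix a law for a pair $(A,V)$ with finite mutual information $J(\s)$, and suppose that $R<\sum_{\s}p(\s)J(\s)$. Let $(\bA,\bV)$ consist of $n$ independent pairs, the $t$th having the law for $\s_t$. Place $\bA$ in a list with $N-1$ other words, each distributed as $\bA$ and independent of $\bV$. Then there is a rule that finds the position of $\bA$ from the list and $\bV$, with error probability tending to zero uniformly in the position.
\end{lem}

\begin{IEEEproof}
Let $\Lambda$ be the density of the law of $(\bA,\bV)$ with respect to the product of its marginals. Select the word $\boldsymbol{a}$ with $\Lambda(\boldsymbol{a},\bV)>nN$ if there is exactly one, and the first word otherwise. For each wrong word, $\Lambda$ has mean one. By Markov's inequality and the union bound, some wrong word passes the test with probability at most $1/n$. By the law of large numbers, applied to each state, $\frac1n\log\Lambda(\bA,\bV)$ tends in probability to $\sum_{\s}p(\s)J(\s)>R$. So $\bA$ passes with probability tending to one.
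\end{IEEEproof}

\medskip
\noindent{\bf Independent seeds:}

Let $U_1,\dotsc,U_K$ be independent and uniform on $[0,1]$. In state $\s$, sample $X_K,X_{K-1},\dotsc,X_1$ in this order, obtaining $X_j$ by applying the quantile function of $p(x_j|x_{j+1}^K,\s)$ to $U_j$. Then $X_1^K$ has the prescribed distribution, and
\begin{equation}\label{eq:phi}
X_j=\phi_j(\s,U_j^K)
\end{equation}
for fixed maps $\phi_j$. We take $\phi_j(\s,\cdot)\equiv\tilde{x}_j$ if relay $j$ listens in $\s$. Passing $X_1^K$ through the channel gives a joint law of $(U_1^K,X_1^K,Y_2^D)$ for each state. Under this law,
\begin{align}
\sum_{j<k}I_{\s}(U_j;Y_k,U_{j+1}^K)&=I_{\s}(U_1^{k-1};Y_k|U_k^K)\nonumber\\
&=I_{\s}(X_1^{k-1};Y_k|X_k^K).\label{eq:chain}
\end{align}
The first equality is the chain rule for independent seeds. For the second, note that $X_j^K$ is a function of $U_j^K$, and that the remaining inputs are generated from $X_j^K$ and fresh seeds. Hence $H_{\s}(Y_k|U_j^K)=H_{\s}(Y_k|X_j^K)$. Subtract the case $j=1$ from the case $j=k$.

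\medskip
\noindent{\bf Codebook generation:}

Fix $M$. We send independent uniform messages $W_1,\dotsc,W_M\in\{1,\dotsc,N\}$ in $M+K-1$ blocks. For all other $m$, set $W_m=1$, known to every node. For each $m$, independently draw a codebook of $N$ words, each a $K\times n$ array of independent uniform $[0,1]$ entries. The codeword of $W_m$ is word number $W_m$ of codebook $m$. The seeds of block $\ell$ are
\begin{equation}\label{eq:diagonal}
\bU_j(\ell)=\text{row $j$ of the codeword of }W_{\ell-j+1}.
\end{equation}

\medskip
\noindent{\bf Encoding and Decoding:}

Node $k$ decodes $W_m$, $1\le m\le M$, at the end of block $m+k-2$.
\begin{enumerate}
\item When block $\ell$ begins, relay $j$ has estimates of all $W_m$ with $m\le\ell-j+1$, and hence of $\bU_j^K(\ell)$. The source knows all seeds. Each node $j\le K$ applies~\eqref{eq:phi} letter by letter to its version of $\bU_j^K(\ell)$. This respects the half-duplex constraint whether or not the estimates are correct.
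\item Let $\bY_k(\ell)$ be the outputs of node $k$ in block $\ell$. For the decoding of $W_m$ at node $k$, put
\begin{align}
\bA&=\big(\bU_j(m+j-1)\big)_{j<k},\label{eq:A}\\
\bV&=\big(\bY_k(m+j-1),\,\bU_{j+1}^K(m+j-1)\big)_{j<k}.\label{eq:V}
\end{align}
By~\eqref{eq:diagonal}, $\bA$ consists of the first $k-1$ rows of the codeword of $W_m$, and every seed in $\bV$ belongs to a message older than $W_m$. Node $k$ forms $\bV$ from its outputs and its earlier estimates. It applies the rule of Lemma~\ref{lem:shannon}, for the law identified below, to codebook $m$ with each word cut to its first $k-1$ rows.
\end{enumerate}

\medskip
\noindent{\bf Probability of Error Analysis:}

Run the scheme a second time with the same messages, codebooks, and channel noise, letting a genie substitute the true message whenever an estimate is used to encode or to form $\bV$. The two runs agree up to and including the first wrong decision. The probability that some decision is wrong is therefore the same in both, and we analyze the second run, with the message values fixed.

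Each row of each selected codeword is used at most once, so all seed letters are independent and uniform. Consequently the triples $(U_1^K,X_1^K,Y_2^D)$ at different channel uses are independent, and each has the single-letter law constructed above for its state.

Different values of $j$ in~\eqref{eq:A} and~\eqref{eq:V} refer to different blocks. Thus the $n$ columns of $(\bA,\bV)$ are independent, and column $t$ consists of $k-1$ independent pairs, the $j$th distributed as $\big(U_j,(Y_k,U_{j+1}^K)\big)$ in state $\s_t$. Its mutual information $J(\s_t)$ is the sum in~\eqref{eq:chain}, so
\begin{equation}
\sum_{\s}p(\s)J(\s)=r_k>R.
\end{equation}
The other words of codebook $m$ are never transmitted in this run, so they are independent of $\bV$. Lemma~\ref{lem:shannon} therefore applies to each of the $MK$ decisions.

With $M$ fixed and $n\to\infty$, the probability of any wrong decision, averaged over the codebooks, tends to zero. Some choice of codebooks does at least as well as the average. The rate is at least $RM/(M+K-1)$, which approaches $R$ as $M$ grows. Since $R<\min_k r_k$ was arbitrary, the theorem follows. \hfill$\blacksquare$

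\section{Proof of Theorem~\ref{thm:fading}}\label{app:fading}

Fix a schedule $p$ and $0<R<\min_k r_k(p)$. Take independent seeds $U_j\sim\mathcal{CN}(0,P_j)$ and a constant $c>0$. Let $X_j=U_j$ if node $j$ transmits and $|U_j|\le c$, and let $X_j=0$ otherwise.

\subsection{The rate}

The inputs are independent, so
\begin{equation}\label{eq:lsc}
I_{\s}(X_1^{k-1};Y_k|X_k^K)=I_{\s}(X_1^{k-1};Y_k,X_k^K),
\end{equation}
where the output includes the incoming phases. For $c=\infty$ this equals $a_k(\s)$: given the phases, and after the known inputs are subtracted, a listening node sees a Gaussian signal in Gaussian noise.

As $c\to\infty$, the joint law converges in total variation to that for $c=\infty$. The right side of~\eqref{eq:lsc} is lower semicontinuous in this law, being a supremum of continuous functions over finite quantizations. We can therefore fix a finite $c$ for which all reception rates~\eqref{eq:reception} exceed $R$.

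Appendix~\ref{app:df} now applies, with the entries of row $j$ drawn from $\mathcal{CN}(0,P_j)$. In the proof of~\eqref{eq:chain} for a listening node, entropies are replaced by differential entropies given the phases, which are finite. For a transmitting node, all terms of~\eqref{eq:chain} vanish.

\subsection{The power constraint}

Each input now depends on a single codeword. If this codeword belongs to a known message $W_m$, $m\notin\{1,\dotsc,M\}$, the node sends zero instead. Every listener knows the omitted signal and its incoming phase, and adds the missing term to its own output.

For the other messages, truncation gives a $\delta>0$ with $E\big[|U_j|^2\mathbf{1}\{|U_j|\le c\}\big]\le P_j-2\delta$ for all $j$. Consider entry $(j,t)$ in codebook $m$, and average its truncated power over the $N$ words. By Chebyshev's inequality, this average exceeds $P_j-\delta$ with probability at most $c^4/(N\delta^2)$. There are $MKn$ such averages, and $N$ grows exponentially in $n$. So, with probability tending to one, none of them exceeds its bound.

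We may thus fix codebooks that meet all these bounds and for which the probability $\epsilon_n$ of any wrong decision tends to zero. An actual input differs from the genie-aided one only after a wrong decision, and its modulus is at most $c$. Hence, in every channel use,
\begin{equation}
E|X_j|^2\le P_j-\delta+c^2\epsilon_n\le P_j
\end{equation}
for all large $n$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:schedule}}\label{app:schedule}

Letting all relays listen shows that $\RDF>0$. Choose an optimal schedule $p$ whose bottleneck $\mathcal{B}$ has the fewest nodes, and put $b=\max\mathcal{B}$. For every schedule $q$,
\begin{multline}\label{eq:star}
r_k(q)\ge\RDF\ \text{ for all }k\in\mathcal{B}\\
\Longrightarrow\quad r_k(q)=\RDF\ \text{ for all }k\in\mathcal{B}.
\end{multline}
Otherwise, since the rates are linear, $(1-\epsilon)p+\epsilon q$ with small $\epsilon>0$ would either beat $\RDF$ or be optimal with a smaller bottleneck.

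(a) Given a state $\s$, form $\s'$ by making node $b$ listen and making every relay $i<b$ outside $\mathcal{B}$ transmit. No node of $\mathcal{B}$ stops listening or loses a transmitter of smaller index, so $a_k(\s')\ge a_k(\s)$ for all $k\in\mathcal{B}$. If $\s'\ne\s$, then node $b$ starts listening or gains a transmitter, so $a_b(\s')>a_b(\s)$. Applying~\eqref{eq:star} to the image of $p$ under $\s\mapsto\s'$ shows that $\s'=\s$ whenever $p(\s)>0$. Thus node $b$ always listens under $p$. A relay $i<b$ outside $\mathcal{B}$ would always transmit and have $r_i(p)=0<\RDF$. Hence $\mathcal{B}=\{2,\dotsc,b\}$.

(b) By~\eqref{eq:star}, $p$ maximizes $r_2$ subject to~\eqref{eq:equal}, so it passes step $b$. The algorithm therefore stops at some step $b'\le b$. As $p$ also satisfies the equalities of step $b'$, any output $q$ has $\min_k r_k(q)=r_2(q)\ge r_2(p)=\RDF$.

(c) Suppose that $b<D$. In each state used by $p$, node $b$ listens, so nodes $b$ and $b+1$ have the same transmitters of smaller index. Degradedness gives $a_{b+1}(\s)\le a_b(\s)$ in these states. Then $r_{b+1}(p)\le\RDF$, contrary to $b+1\notin\mathcal{B}$. So even the smallest bottleneck is $\{2,\dotsc,D\}$. \hfill$\blacksquare$

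\end{document}
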